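# Tight bounds for estimating, acting and certifying in discounted minimax search

Claude

*Autonomous unpublished manuscript*

***Abstract*—Optimistic minimax search (OMS) solves a discounted game to the accuracy of an $h$-step lookahead with $O(\kappa^h)$ node expansions, where $\kappa>1$ is the branching factor of the near-optimal tree. We determine how far this can be improved when the value has short proofs. Let each agent have $N$ actions, let rewards lie in $[0,1]$, and let $P$ and $Q$ be linear or exponential bounds, as functions of $h$, on the sizes of the smallest proofs of an accurate lower and upper bound on the value. The worst-case cost for deterministic algorithms is $\Theta(\min\{\kappa^h,PQ\})$ to estimate the value, $\Theta(\min\{\kappa^h,N^{h/2}P\})$ to choose a move, and $\Theta(\min\{\kappa^h,N^{h/2}\max(P,Q)\})$ to certify the value. OMS needs order $\kappa^h$ expansions to estimate or certify even when the proofs have linear size. In that case estimation costs $\Theta(h^2)$, while choosing a move costs exponentially many expansions, even with randomization. The estimation bound comes from a new algorithm that, on every game, uses $Nm^2$ expansions to return a number inside every interval that $m$ expansions could certify.**

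## I. Introduction

Best-first minimax methods such as B* [1] are proof procedures: they grow a game tree until its leaves confine the root value to a narrow interval. Buşoniu, Munos and Páll [2] analyzed one variant of B*, which they call optimistic minimax search (OMS). They bounded its cost by the number of nodes whose whole path from the root is near-optimal. In a game with discount factor $\gamma$, if this number grows like $\kappa^h$ at depth $h$ with $\kappa>1$, then $n$ expansions give an error $O(n^{-\log(1/\gamma)/\log\kappa})$.

The factor $\kappa$ counts every line that is nearly as good as the best one. A proof needs far fewer. A lower bound on the value requires only one move at each max node, and an upper bound only one move at each min node. A game can therefore have the largest possible $\kappa$ and still have proofs of size linear in $h$. The smallest proofs are what any variant of B* would expand if its choices were made by an oracle. We ask how much of this saving a real algorithm can obtain.

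The answer depends on what is requested. Let the smallest lower and upper proofs grow at rates $\kappa_L,\kappa_B\in[1,\sqrt N]$, where $N$ is the number of actions of each agent. For deterministic algorithms, in the worst case over such games, we find the following effective branching factors.

| Task | Effective branching factor |
|---|---|
| Estimating or certifying with OMS | $\kappa$ |
| Certifying the value, best algorithm | $\min\{\kappa,\ \sqrt N\max(\kappa_L,\kappa_B)\}$ |
| Choosing a move, best algorithm | $\min\{\kappa,\ \sqrt N\kappa_L\}$ |
| Estimating the value, best algorithm | $\min\{\kappa,\ \kappa_L\kappa_B\}$ |

The underlying upper and lower bounds match up to constant factors (Theorem 6). When the proofs have linear size and $\kappa>1$, the optimal estimation error is $\gamma^{\Theta(\sqrt n)}$, while the loss of the chosen move decreases only polynomially in $n$. So the value of a game can be exponentially easier to learn than a move that secures it. We also show that no deterministic estimator is optimal for all pairs $(\kappa_L,\kappa_B)$ at once. The lower bounds extend to randomized algorithms, up to subexponential factors, whenever the factor in the last three rows is at most $\sqrt N$.

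The analysis of [2] was extended to switching constraints in [3]. Instance-dependent bounds for stochastic minimax trees [4], [5] are also expressed through value gaps along paths, rather than through the size of the smallest proof. Proof trees go back at least to [6]. Our algorithm resembles SSS* [7], in that it repeatedly refines a most promising max strategy, and it counts nodes in the manner of conspiracy-number and proof-number search [8], [9]. Its analysis adapts the classical argument that decision-tree depth is at most the product of the two certificate complexities [10], [11]. That argument uses the worst certificates of a function, whereas our guarantee uses the best proofs of the game at hand, and holds although those proofs may never be found.

The closest earlier results are on competitive evaluation of a known finite tree [12], [13]. There, exact evaluation is compared with the cheapest certificate, and the optimal ratio for uniform trees is of order $N^{h/2}$. Our certification bound is the discounted counterpart of that ratio. The contributions here are the estimation guarantee, its separation from choosing a move, and the matching lower bounds for all values of the three parameters. A price for certification is also known in Lipschitz optimization [14]. There it arises because certificates are large; here they can be small but hard to find.

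Section II defines the tasks and complexity measures. Section III gives the algorithm, Section IV the main theorem and the upper bounds, and Section V the lower bounds. Section VI concludes.

## II. Problem definition

We use the discounted games of [2, Example 2]. Fix $N\ge2$ and $\gamma\in(0,1)$. A game is an infinite $N$-ary tree with max nodes at even depths, min nodes at odd depths, and a reward in $[0,1]$ on each edge. An edge leaving depth $j$ has weight $\gamma^j$. For a node $z$ at depth $h$, let $l(z)$ be the weighted sum of rewards on its path, and set
$$\delta(h)=\frac{\gamma^h}{1-\gamma},\qquad b(z)=l(z)+\delta(h).$$
The minimax value $v(z)$ of the plays through $z$ lies in $[l(z),b(z)]$, and these intervals shrink along every path. The value of the root is $v^*$.

An algorithm maintains a finite tree $\mathcal T$, initially the root. *Expanding* a leaf adds its children and reveals the rewards leading to them. The bounds $L$ and $B$ equal $l$ and $b$ at the leaves of $\mathcal T$, and are propagated upwards by max and min. Without an argument, $L$ and $B$ refer to the root. The interval $[L,B]$ shrinks as $\mathcal T$ grows. It is the smallest interval containing the values of all games that agree with the observations, as one sees by setting all unobserved rewards to 0 or to 1.

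We consider three tasks.

- *Estimating:* return a number $\hat v$. The error is $|\hat v-v^*|$.
- *Acting:* return a child $z$ of the root. The error is $v^*-v(z)$.
- *Certifying:* return $[L,B]$. The error is $B-L$.

Certifying solves the other two tasks with no larger error: return any point of $[L,B]$, or the child with the largest lower bound.

OMS descends from the root to a leaf, choosing a child with largest $B$ at max nodes and smallest $L$ at min nodes, and expands that leaf. Define
$$\mathcal T_h^*=\{z\text{ at depth }h:\ |v(z')-v^*|\le\delta(h)\text{ for all }z'\text{ on the path to }z,\text{ including }z\}.$$
We use two results of [2, Lemmas 4 and 5].

- **(O1)** If OMS selects the leaf $z$, then $[L(z'),B(z')]\subseteq[l(z),b(z)]$ for every ancestor $z'$.
- **(O2)** Every node that OMS expands at depth $h$ belongs to $\mathcal T_h^*$.

*Definition 1:* A *lower proof* $\sigma$ is a finite subtree containing the root, in which inner max nodes keep one child and inner min nodes keep all children. An *upper proof* $\tau$ is defined with the roles exchanged. The *size* of a proof is its number of inner nodes. Let $l(\sigma)$ be the minimum of $l$ over the leaves of $\sigma$, and $b(\tau)$ the maximum of $b$ over the leaves of $\tau$. Define
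$$L^*(p)=\max_{\text{size}(\sigma)\le p}l(\sigma),\qquad B^*(q)=\min_{\text{size}(\tau)\le q}b(\tau).$$
Finally, $P(h)$ is the smallest $p$ with $L^*(p)\ge v^*-\delta(h)$, and $Q(h)$ the smallest $q$ with $B^*(q)\le v^*+\delta(h)$.

Induction from the leaves gives
$$v(z)\ge l(\sigma)\quad\forall z\in\sigma,\qquad v(z)\le b(\tau)\quad\forall z\in\tau.\tag{1}$$
Any tree built with $m$ expansions contains a lower proof with $l(\sigma)\ge L$, obtained by keeping a child with largest lower bound at each max node. The same holds symmetrically for $B$. Hence every search with $m$ expansions satisfies
$$[L^*(m),B^*(m)]\subseteq[L,B].\tag{2}$$

Let $S_h(x)=1+x+\dots+x^h$. This is $h+1$ for $x=1$ and of order $x^h$ for $x>1$. Let $g$ be the smallest integer with $\gamma^g<1/4$, and fix any constant $C\ge20N^{g+2}$.

*Definition 2:* For $\kappa\in(1,N]$ and $\kappa_L,\kappa_B\in[1,\sqrt N]$, the class $\mathcal G(\kappa,\kappa_L,\kappa_B)$ consists of the games such that, for all $h\ge0$,
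$$|\mathcal T_h^*|\le C\kappa^h,\qquad P(h)\le CS_h(\kappa_L),\qquad Q(h)\le CS_h(\kappa_B).$$
For a given class, $n_{\rm est}(h)$, $n_{\rm act}(h)$ and $n_{\rm cert}(h)$ are the smallest budgets with which some deterministic algorithm achieves error at most $\delta(h)$ on every game in the class. The algorithm may depend on the class and on $h$.

The first condition is that of [2]. The other two are vacuous for $\kappa_L=\kappa_B=\sqrt N$, since an optimal strategy cut at depth $h$ is a sufficiently accurate proof. Asymptotic notation refers to $h\to\infty$ or $n\to\infty$, with constants that may depend on $N,\gamma,C,\kappa,\kappa_L,\kappa_B$.

*Example 1: Many good lines, short proofs.* Fix numbers $r_j\in[1/4,3/4]$, and mark some nodes as *live*. The root is live and has two live children $z_1,z_2$. Node $z_1$ starts a single infinite live path. Node $z_2$ has two live children: one starts a single infinite live path, and the other, $z_3$, has all its descendants live. Live edges leaving depth $j$ have reward $r_j$. If the max agent leaves the live nodes, all rewards from that move on are 0; if the min agent does, they are 1.

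Every live node has value $v^*=\sum_j\gamma^jr_j$, so $|\mathcal T_h^*|\ge N^{h-2}$. An agent that leaves at depth $j$ loses at least $\delta(j)/4$, which the bounds reveal by depth $j+g$. Following the path from $z_1$ thus gives $P(h)\le N^gh$, and following both single paths gives $Q(h)\le2N^gh$. The game belongs to $\mathcal G(N,1,1)$, and to no class with $\kappa<N$. □

## III. Algorithm

*Capped proof search* (CPS) is optimistic about lower proofs, but only about small ones. Give each node of the current tree the score
$$s(z)=\begin{cases}b(z),&\text{if }z\text{ is a leaf of }\mathcal T,\\ l(z),&\text{otherwise.}\end{cases}$$
For a lower proof $\sigma\subseteq\mathcal T$, let $s(\sigma)$ be the smallest score of its leaves. Thus $\sigma$ may end at an unexplored node and receive the benefit of the doubt, or end at an explored node and receive only what is already secured there.

**Algorithm 1** Capped proof search

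**Input:** integers $p,q\ge1$

1. Initialize $\mathcal T$ to the root.
2. For $t=0,\dots,q$:
   - choose a lower proof $\sigma_t\subseteq\mathcal T$ of size at most $p$ that maximizes $s(\sigma)$, and record $s_t=s(\sigma_t)$;
   - if $t<q$, expand all leaves of $\sigma_t$ that are leaves of $\mathcal T$.

**Output:** $\hat v=\min_t s_t$

The maximization is inexpensive. For a threshold $\theta$, let $m(z)$ be the smallest size of a proof rooted at $z$ with score at least $\theta$. Then $m(z)=0$ if $s(z)\ge\theta$. Otherwise, $m(z)$ is infinite at a leaf of $\mathcal T$, one plus the minimum over the children at a max node, and one plus their sum at a min node. Bisection over the node scores finds $\sigma_t$ in $O(|\mathcal T|\log|\mathcal T|)$ operations.

## IV. Analysis

The upper bounds rest on the fact that opposite proofs must meet.

*Lemma 3:* Any lower proof $\sigma$ and upper proof $\tau$ share a node that is a leaf of at least one of them.

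*Proof:* Descend from the root, following $\sigma$ at max nodes and $\tau$ at min nodes, for as long as the current node is inner in both. ■

*Theorem 4:* On every game, CPS makes at most $Npq$ expansions and returns $\hat v\in[L^*(p),B^*(q)]$.

*Proof:* A proof of size at most $p$ has at most $1+(N-1)p\le Np$ leaves, which bounds the cost.

Let $\sigma$ be a lower proof of size at most $p$. At any iteration, $\sigma\cap\mathcal T$ is an eligible lower proof. Consider one of its leaves $z$. If $z$ is a leaf of $\sigma$, then $s(z)\ge l(z)\ge l(\sigma)$. Otherwise $z$ is a leaf of $\mathcal T$, and $s(z)=b(z)\ge v(z)\ge l(\sigma)$ by (1). Hence $s_t\ge L^*(p)$ for all $t$.

Now let $\tau$ be an upper proof of size at most $q$, and suppose that $s_t>b(\tau)$ for all $t$. Apply Lemma 3 to $\sigma_t$ and $\tau$, obtaining a node $y_t$. If $y_t$ were a leaf of $\tau$, any leaf of $\sigma_t$ at or below it would have score at most $b(y_t)\le b(\tau)$, which is impossible. So $y_t$ is inner in $\tau$ and a leaf of $\sigma_t$. If it were inner in $\mathcal T$, its score would be $l(y_t)\le v(y_t)\le b(\tau)$, again impossible.

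Thus $y_t$ is a leaf of $\mathcal T$, and it is expanded if $t<q$. The nodes $y_0,\dots,y_q$ are therefore distinct inner nodes of $\tau$, which contradicts its size. ■

With $p=q=m$, (2) shows that $\hat v$ lies in the root interval of *every* search with $m$ expansions. This choice requires no knowledge of the game. To retain the guarantee of OMS as well, one can run both algorithms and project $\hat v$ onto the OMS interval.

CPS returns no certificate. The next lemma obtains one by removing the cap, at the cost familiar from competitive evaluation [12].

*Lemma 5:* Given $p$ and $h$, at most $pN^{\lceil h/2\rceil}$ expansions suffice to reach $L\ge l(\sigma)$ for every lower proof $\sigma$ of size at most $p$ and depth at most $h$. The symmetric statement holds for $B$.

*Proof:* Repeat the following $p$ times. Form an upper proof $\tau$ by keeping all children at inner max nodes of $\mathcal T$, and one child with smallest lower bound at inner min nodes. Expand its leaves of depth less than $h$, of which there are at most $N^{\lceil h/2\rceil}$.

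Every leaf of $\tau$ has $l\le L$. Suppose $L<l(\sigma)$, and take the node $z$ of Lemma 3. If $z$ were a leaf of $\sigma$, the leaves of $\tau$ at or below it would have $l\ge l(\sigma)>L$. So $z$ is inner in $\sigma$, has depth less than $h$, and is a leaf of $\tau$, hence of $\mathcal T$. If $L<l(\sigma)$ still held after $p$ repetitions, we would obtain $p+1$ distinct inner nodes of $\sigma$. ■

We can now state the main result.

*Theorem 6:* On the class $\mathcal G(\kappa,\kappa_L,\kappa_B)$:

(i) $n_{\rm est}(h)=\Theta\big(\min\{\kappa^h,\ S_h(\kappa_L)S_h(\kappa_B)\}\big)$.

(ii) $n_{\rm act}(h)=\Theta\big(\min\{\kappa^h,\ N^{h/2}S_h(\kappa_L)\}\big)$.

(iii) $n_{\rm cert}(h)=\Theta\big(\min\{\kappa^h,\ N^{h/2}S_h(\max\{\kappa_L,\kappa_B\})\}\big)$.

(iv) With any deterministic tie-breaking rule, the worst-case budget of OMS for certifying with error $\delta(h)$ is $\Theta(\kappa^h)$. It also needs $\Omega(\kappa^h)$ expansions to estimate with this error, whatever function of its tree is used as the estimate.

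*Proof of the upper bounds:* By (O2), OMS expands a node at depth $h$ within $1+\sum_{j<h}C\kappa^j=O(\kappa^h)$ expansions. By (O1), $B-L\le\delta(h)$ from then on. This gives the bound $O(\kappa^h)$ in all four parts.

For (i), apply Theorem 4 with $p=\lceil CS_h(\kappa_L)\rceil$ and $q=\lceil CS_h(\kappa_B)\rceil$.

For (ii), put $h'=h+g$. Take a lower proof of size $P(h')$ with $l(\sigma)\ge v^*-\delta(h')$, and cut it at depth $h'$. By (1), its new leaves have $l\ge v^*-2\delta(h')\ge v^*-\delta(h)/2$. Lemma 5 therefore reaches $L\ge v^*-\delta(h)/2$ with $O(N^{h/2}S_h(\kappa_L))$ expansions. Return the child with the largest lower bound.

For (iii), also apply the symmetric procedure to reach $B\le v^*+\delta(h)/2$. ■

The lower bounds are proved in Section V. If the effective branching factor $\rho$ of a task exceeds 1, the theorem gives the optimal rate $n^{-\log(1/\gamma)/\log\rho}$, up to logarithmic factors. The factors in the table of Section I can all differ: for $N=\kappa=4$, $\kappa_L=1.2$ and $\kappa_B=1.5$, they are $4$, $3$, $2.4$ and $1.8$.

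OMS is order-optimal for certifying exactly when $\kappa\le\sqrt N\max\{\kappa_L,\kappa_B\}$, and for estimating exactly when $\kappa\le\kappa_L\kappa_B$. Part (i) with $\kappa=N$ also shows that the order $pq$ in Theorem 4 cannot be lowered.

The exponential improvement over OMS is already visible on one fixed game.

*Example 2: Many good lines, short proofs: rates.* In Example 1, CPS with $p=q=\lfloor\sqrt{n/N}\rfloor$ has error $\gamma^{\Omega(\sqrt n)}$. We show that OMS, with any tie-breaking, reaches only depth $2\log_Nn+O(1)$. It thus observes only $O(\log n)$ of the numbers $r_j$.

Suppose OMS expands a node at depth $d+g$, with $d\ge g+2$. By (O1), $B\le v^*+\delta(d+g)<v^*+\delta(d)/4$. It must then have expanded a node at depth $d$ below $z_2$. Otherwise we could set to 1 all rewards below $z_2$ on edges leaving depths $d$ and beyond, and obtain a consistent game with value at least $v^*+\delta(d)/4$.

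When that node was selected, (O1) gave
$$L(z_3)\ge L(z_2)\ge B(z_2)-\delta(d)\ge v^*-\delta(d).$$
However, a node at depth $j\le d-g$ in the subtree of $z_3$ has $l\le v^*-\delta(j)/4<v^*-\delta(d)$. So a lower proof attaining $L(z_3)$ has no leaves at these depths, and $n=\Omega(N^{d/2})$. □

## V. Lower bounds

The hard games place a Boolean formula next to one or two easily verified lines of play. The formula obstructs the search, while the easy lines keep one or both proofs short.

### A. Construction

Let $H=2k+2$ with $k\ge1$, let $D=H+2$, and let $v_0=\delta(0)/2$. We again specify a subtree of live nodes. The root has one or two live children, and each of these has one or two live children. The live nodes at depth 2 start *arms*, of two kinds.

- A *rail* $R^s$, with $s\in\{-1,0,+1\}$, is a single infinite live path. Its edge leaving depth $D$ has reward $(1+s)/2$.
- A *formula* $F$ depends on a set $I\subseteq\{2,\dots,H-1\}$. A live node at depth $j<H$ has $N$ live children if $j\in I$, and one otherwise. The live nodes at depth $H$ are *switches*. A switch has no live children and carries a bit, which is the reward of every edge below it.

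All other edges between live nodes have reward $1/2$. Consider an edge from a live node that is not a switch to a non-live child. This edge and all edges below it have reward 0 if the live node is a max node, and 1 if it is a min node. A non-live node is *high* if the constant reward below it is 1, and *low* if it is 0.

Leaving a live max node $z$ in this way yields $l(z)$, and leaving a live min node yields $b(z)$, so neither agent gains by leaving. The rail $R^s$ therefore has value $v_0+s\gamma^D/2$. The arm $F$ has value $v_0+\delta(H)/2$ if it is true, and $v_0-\delta(H)/2$ if it is false, reading max as OR and min as AND.

Let $X_j$ and $Y_j$ be $N$ raised to the number of even and of odd elements of $I$ smaller than $j$, respectively. The formula has $X_jY_j$ live nodes at depth $2\le j\le H$, and $M=X_HY_H$ switches. Call $I$ *$(x,y)$-admissible* if, for all $j\le H$,
$$X_jY_j\le\sqrt N\kappa^j,\qquad \sum_{i\le j}X_i\le17\sqrt N\,S_j(x),\qquad\sum_{i\le j}Y_i\le17\sqrt N\,S_j(y).\tag{3}$$

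The expressions in the following table describe the first two levels of four games. An arm that is not inside a min hangs from a min node with a single live child. The formulas $F$ and $F'$ use the same set $I$.

| Game | Case | $v^*-v_0$ | Class |
|---|---|---|---|
| $G_1=\max(R^{-1},\min(R^{+1},F))$ | $F$ true | $\gamma^D/2$ | $\mathcal G(\kappa,y,1)$ |
| $G_1$ | $F$ false | $-\gamma^D/2$ | $\mathcal G(\kappa,1,x)$ |
| $G_2=\max(\min(R^0,F),\min(R^0,F'))$ | exactly one true | $0$ | $\mathcal G(\kappa,y,1)$ |
| $G_3=\max(R^0,F)$ | $F$ false | $0$ | $\mathcal G(\kappa,1,x)$ |
| $G_4=\max(R^s,\min(R^s,F))$ | $s=\pm1$, any $F$ | $s\gamma^D/2$ | $\mathcal G(\kappa,1,1)$ |

*Lemma 7:* If $I$ is $(x,y)$-admissible, each game in the table belongs to the stated class.

*Proof:* Consider a non-live node $z'$ whose last live ancestor $z$ has depth $j$. Put $r=v^*$ if $j\le D$, and $r=v(z)$ otherwise. Then
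$$v(z')\ge r+\tfrac12\delta(j+1)\ \text{ if }z'\text{ is high},\qquad v(z')\le r-\tfrac12\delta(j+1)\ \text{ if }z'\text{ is low}.\tag{4}$$
Indeed, for $j\le D$ we have $v(z')=v_0\pm\delta(j)/2$, while $|v^*-v_0|\le\gamma^j/2$ and $\delta(j)-\gamma^j=\delta(j+1)$. For $j>D$, node $z$ is on a rail past its special edge, so $v(z')=v(z)\pm\delta(j)/2$.

*Near-optimal nodes.* If $z'\in\mathcal T_h^*$, then $|v(z')-r|\le2\delta(h)$. By (4), $\gamma^{h-j-1}\ge1/4$, so $h-j\le g$. Every node of $\mathcal T_h^*$ thus descends from a live node at depth $\max\{h-g,0\}$. There are at most $4X_iY_i$ live nodes at depth $i\le H$, and at most four at each greater depth. By (3), $|\mathcal T_h^*|\le4N^{g+1/2}\kappa^h\le C\kappa^h$.

*Lower proofs.* In each row, the max agent has a strategy that reaches only high nodes and live nodes of value at least $v^*$. In the first and third rows, it moves to the min node joining a rail to a true formula, and then keeps to true nodes within the formula. In the other rows, it moves to the first rail. Let $w_j$ count the live nodes reached at depth $j$. Then $w_j\le2$ if no formula is entered. Otherwise $w_j\le2+Y_j$ for $j\le H$, and $w_j\le2$ afterwards.

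Form a lower proof from this strategy. Its inner nodes are the reached nodes of depth less than $h$ that are live or at most $g$ levels below their last live ancestor. A leaf at depth $h$ has value at least $v^*$, by (4) if it is high, so its lower bound is at least $v^*-\delta(h)$. Any other leaf is high and lies $g+1$ levels below a live node of some depth $j$. By (4), its lower bound is at least
$$v^*+\tfrac12\delta(j+1)-\delta(j+1+g)\ge v^*.$$
Consequently $P(h)\le N^{g+1}\sum_{j<h}w_j$. This is at most $CS_h(1)$ if no formula is entered. Otherwise, by (3), it is at most $19N^{g+3/2}S_h(y)\le CS_h(y)$.

*Upper proofs.* The argument is symmetric, with $X_j$ in place of $Y_j$. In the first, third and fifth rows, the min agent always chooses a rail. In the second and fourth rows, it uses one rail and the false formula. ■

We make the formula large by putting all its branching near the switches.

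*Lemma 8:* Let $x,y\in[1,\sqrt N]$, and let integers $0\le a,a'\le k$ satisfy
$$N^a\le S_H(x),\qquad N^{a'}\le S_H(y),\qquad N^{a+a'}\le\kappa^H.$$
Let $I$ consist of the last $a$ even and the last $a'$ odd elements of $\{2,\dots,H-1\}$. Then $I$ is $(x,y)$-admissible. If $a+a'$ is as large as possible, then
$$M\ge\frac{\min\{\kappa^H,\ S_H(x)S_H(y)\}}{16N^2}.$$

*Proof:* Write $u^+=\max\{u,0\}$. For $j\le H$,
$$X_j\le\sqrt N\,N^{(a-(H-j)/2)^+},\qquad Y_j\le N^{(a'-(H-j)/2)^+}.$$
The sum of the two exponents is convex in $j$, vanishes at $j=0$, and is at most $H\log_N\kappa$ at $j=H$. It is therefore at most $j\log_N\kappa$, which proves the first inequality in (3).

For every $i$ we have $S_i(y)\le S_i(\sqrt N)\le4N^{i/2}$. Hence
$$N^{a'}\le S_H(y)\le S_j(y)S_{H-j}(y)\le4N^{(H-j)/2}S_j(y).$$
Summing a geometric series gives
$$\sum_{i\le j}Y_i\le j+1+4N^{a'-(H-j)/2}\le17S_j(y).$$
The same calculation applies to $X_i$, with the extra factor $\sqrt N$.

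Finally, let $a+a'$ be maximal. If $N^{a+a'+1}>\kappa^H$, the bound on $M=N^{a+a'}$ follows. Otherwise, either $a=k=H/2-1$ or $N^{a+1}>S_H(x)$. In both cases $N^a\ge S_H(x)/(4N)$. Likewise $N^{a'}\ge S_H(y)/(4N)$. ■

### B. Deterministic algorithms

We need the standard adversary for AND/OR trees.

*Lemma 9:* While some switch remains unexpanded, the bits can be revealed so that $F$ can still be completed to either truth value.

*Proof:* Call a live node of $F$ *open* if its subtree contains an unexpanded switch. When a switch is expanded, find its lowest ancestor that remains open. Reveal 0 if this ancestor is a max node, and 1 if it is a min node.

This maintains the following invariant: a live child of an open node, if not itself open, is false under a max node and true under a min node. Indeed, the nodes closed by the new bit form a path, and by the invariant they all inherit that bit. It follows by induction from the switches that setting all remaining bits to the same value gives every open node that value. ■

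*Proof of the lower bounds in Theorem 6:* For large $h$, let $H$ be the largest even integer such that
$$\gamma^{H+2}/2>\delta(h).\tag{5}$$
Then $H=h-O(1)$. In each case below, take $I$ from Lemma 8 with $a+a'$ maximal, so that
$$M=\Omega\big(\min\{\kappa^h,\ S_h(x)S_h(y)\}\big).$$
Suppose the algorithm makes fewer than $M$ expansions. We answer as in Lemma 9, separately in each formula, so that every formula remains undetermined.

(i) Use $G_1$ with $(x,y)=(\kappa_B,\kappa_L)$. Both completions belong to the class by Lemma 7. Their values differ by $\gamma^D>2\delta(h)$, so the estimate fails on one of them.

(ii) Use $G_2$ with $(x,y)=(\sqrt N,\kappa_L)$. If the algorithm returns a live child, make the formula under that child false and the other true. If it returns a non-live child, make exactly one formula true. The game is in the class, and the error is at least $\delta(H)/2>\delta(h)$.

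(iii) Certifying implies acting, so (ii) gives the bound involving $\kappa_L$. For $\kappa_B$, use $G_3$ with $(x,y)=(\kappa_B,\sqrt N)$ and make $F$ false. This game is in the class. The completion with $F$ true agrees with the observations, so $B-L\ge\delta(H)/2>\delta(h)$.

(iv) Use $G_4$ with $x=y=\sqrt N$, so that $M=\Omega(\kappa^h)$. Let $z$ be the min node joining the second rail to $F$. Since $F$ may be false, $L(z)\le v_0-\delta(H)/2$ throughout the run. The live node at depth $H+1$ of the second rail has the larger lower bound $v_0-\delta(H+1)/2$. By (O1), it is never expanded.

The observations therefore agree with a game in which $F$ is true and all rewards below that node equal 1. Hence $B\ge v_0+\delta(H+1)/2$ throughout the run. The live node at depth $D$ of the first rail has the smaller upper bound $v_0+\delta(D)/2$, so by (O1) it is never expanded either.

OMS thus never observes $s$. The games with $s=\pm1$ both belong to $\mathcal G(\kappa,1,1)$, and their values differ by $\gamma^D>2\delta(h)$. Neither an estimate nor $[L,B]$ can have error at most $\delta(h)$ on both. ■

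The two completions in (i) each have one proof of linear size. This has a consequence for adaptation.

*Corollary 10:* A deterministic estimator with error at most $\delta(h)$ on $\mathcal G(\kappa,\kappa_L,1)\cup\mathcal G(\kappa,1,\kappa_B)$ needs $\Omega(\min\{\kappa^h,S_h(\kappa_L)S_h(\kappa_B)\})$ expansions.

For instance, $\Theta(hN^{h/2})$ expansions are needed on each of $\mathcal G(N,\sqrt N,1)$ and $\mathcal G(N,1,\sqrt N)$, but $\Theta(N^h)$ are needed on their union. The division of the budget between $p$ and $q$ in CPS therefore cannot be tuned automatically without loss.

### C. Randomized algorithms

Remove the unary gates of $F$ and merge consecutive gates of the same type. Let $d$ be the number of layers that remain. We use the distributions of Saks and Wigderson [15]. For a single bit, $\mu_i$ is the point mass at $i$. For an OR gate, $\mu_0$ draws all inputs independently from their $\mu_0$, while $\mu_1$ instead draws one uniformly chosen input from its $\mu_1$. AND gates are dual.

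Bounds of the following type are known [15], [16]. We include a proof of the form needed here.

*Lemma 11:* Let an algorithm read $c$ bits of $F$, where $c$ may be random. The total variation distance $\Delta$ between its transcripts under $\mu_0$ and $\mu_1$ satisfies
$$\Delta\le\frac{4^d}{M}\min\{\mathbb E_0c,\ \mathbb E_1c\}.$$

*Proof:* By averaging over the random seed, the claim for deterministic algorithms implies it for randomized ones. It is immediate for $d=0$. By symmetry, let the top gate be an OR with $m$ inputs, for each of which the claim holds with constant $K=4^{d-1}m/M$.

Compare $\mu_0$ with the distribution in which input $i$ is the true one, treating the other inputs as a random seed. The distance is at most $K$ times the expected number of bits read in input $i$ under $\mu_0$. Averaging over $i$ gives, for every algorithm,
$$\Delta\le(K/m)\,\mathbb E_0c.\tag{6}$$

Now stop the algorithm at the first transcript $t$ with $\Pr_1(t)<\Pr_0(t)/2$. Let $c'$ and $\Delta'$ refer to the stopped algorithm. Each of its reads occurs at a transcript with $\Pr_0\le2\Pr_1$, so $\mathbb E_0c'\le2\,\mathbb E_1c$.

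Write $\Delta=\sum(\Pr_0-\Pr_1)^+$, summed over final transcripts. The continuations of a stopped transcript $t$ contribute at most $\Pr_0(t)\le2(\Pr_0(t)-\Pr_1(t))$. Hence $\Delta\le2\Delta'$. Applying (6) to the stopped algorithm gives $\Delta\le(4K/m)\,\mathbb E_1c$. ■

*Theorem 12:* Suppose a randomized algorithm makes at most $n$ expansions and, on every game in $\mathcal G(\kappa,\kappa_L,\kappa_B)$, has error at most $\delta(h)$ with probability at least $2/3$.

(i) For acting or certifying, $n=\Omega(\min\{\kappa,\sqrt N\}^h)$, even if $\kappa_L=\kappa_B=1$.

(ii) For estimating, $n\ge\rho^he^{-O(\sqrt h)}$, where $\rho=\min\{\kappa,\kappa_L\kappa_B,\sqrt N\}$.

*Proof:* Choose $H$ by (5).

(i) It suffices to consider acting. In Lemma 8 take $(x,y)=(\sqrt N,1)$, $a'=0$, and $a$ as large as possible. Then $d\le1$ and $M=\Omega(\min\{\kappa,\sqrt N\}^h)$. In $G_2$, draw $(F,F')$ from $\mu_1\times\mu_0$ or from $\mu_0\times\mu_1$. These games lie in $\mathcal G(\kappa,1,1)$. The two cases require different moves, so their transcripts must be at distance at least $1/3$. Comparing each with $\mu_0\times\mu_0$, Lemma 11 bounds this distance by $8n/M$.

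(ii) Choose $x\in[1,\kappa_B]$ and $y\in[1,\kappa_L]$ with $xy=\rho$. Put $\alpha=2\log_Nx$ and $\alpha'=2\log_Ny$, so that $\alpha+\alpha'\le1$. Call the pair of depths $(2i,2i+1)$ round $i$. With $m=\lfloor\sqrt k\rfloor$, divide the first $m^2$ rounds into $m$ consecutive groups of $m$ rounds. In every group except the first, put into $I$ the even depths of the first $\lfloor\alpha m\rfloor$ rounds and the odd depths of the next $\lfloor\alpha'm\rfloor$ rounds.

If group $t$ is the last one containing a depth smaller than $j$, then $j>2(t-1)m$. Thus $X_j\le N^{(t-1)\alpha m}\le x^j$, and likewise $Y_j\le y^j$. So $I$ is $(\kappa_B,\kappa_L)$-admissible. Moreover, $d\le2m$ and
$$M\ge N^{(m-1)((\alpha+\alpha')m-2)}=\rho^he^{-O(\sqrt h)}.$$
In $G_1$, a successful estimator distinguishes $\mu_0$ from $\mu_1$ with advantage at least $1/3$. Lemma 11 gives $n\ge M/(3\cdot4^d)$, as required. ■

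On $\mathcal G(\kappa,1,1)$, then, $O(h^2)$ expansions reveal the value, while no algorithm can reliably choose a move without exponentially many. This does not conflict with the usual practice of choosing a move by estimating the value of each child. In $G_2$, the root has short proofs, but the inferior child need not: refuting it requires a proof that its formula is false.

## VI. Conclusions

For discounted games with $N$ actions per agent, we have determined up to constant factors the deterministic worst-case cost of estimating, acting and certifying, given the branching factor of [2] and the growth rates of the smallest proofs. Short proofs can reduce the cost of estimation from exponential to quadratic in the lookahead depth. For acting and certifying, they cannot reduce the effective branching factor below $\min\{\kappa,\sqrt N\}$. OMS does not benefit from them in the worst case, as an estimator or as a certifier.

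Two questions remain. Our randomized lower bounds match the upper bounds, up to subexponential factors, only when the effective branching factor is at most $\sqrt N$; we have not determined the randomized rates for these classes beyond that point. We have also not tested CPS experimentally. It would be useful to know whether games with many equally good moves and a few forcing ones show in practice the gain of Example 2.
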